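# Sharp convergence rates for distributed interval optimization with uncontrolled weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scalarization methods for distributed interval optimization evaluate gradients of a weighted combination of the two endpoint functions, and their known linear rates rely on weights that are fixed or converge quickly. We determine what is achievable when the weights follow an arbitrary sequence outside the agents' control. We assume exact Lipschitz gradients and a Polyak–Łojasiewicz inequality for the global scalarizations. To each weight sequence we attach an explicit cover cost $\Phi_N$. For observed weights and a prescribed scalarization, the best dimension-independent error after $N$ rounds has exponent of order $\Phi_N$, with constants depending on the network and the condition number. This gives a necessary and sufficient criterion for linear convergence. For the worst sequence, minimizing some realization of the objective to accuracy $\varepsilon$ takes $\Theta(\log^{n+1}(1/\varepsilon))$ rounds with $n$ agents. If the agents share one weight, an approximate Pareto solution takes $\Theta(\log^2(1/\varepsilon))$ rounds. A randomized algorithm attains this last bound without observing the weight.

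**Keywords:** distributed interval optimization; Pareto solution; linear convergence; oracle complexity; lower bounds

## 1. Introduction

In distributed optimization, a network of agents minimizes a sum of private costs. When a cost is known only to lie between two functions, it is modeled as an interval function, and optimality is understood in the Pareto sense [1–3]. The distributed interval optimization problem (DIOP) is

$$\min_{s\in\mathbb R^p}\ G(s)=\frac1n\sum_{i=1}^n\,[L_i(s),R_i(s)].$$

Wang, Zeng, Zhao and Hong [4] treated the DIOP by scalarization and a zeroth-order method. Wang, Wang, Song and Hu [5] proposed a primal-dual method and studied its linear convergence. In their method, agent $i$ obtains in round $t$ one gradient of $z_i^tL_i+(1-z_i^t)R_i$. The weights $z_i^t$ evolve independently of the iterates, and the analysis uses their geometric convergence to a common value.

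Linear rates without strong convexity are known for scalar problems, both centralized [6] and distributed [7, 8]. For multiobjective problems, upper and lower bounds are known when the gradient of every objective is available [9–11]. In all these results the algorithm can return to the same objective whenever it wishes.

If the interval represents real uncertainty, however, the environment selects the realization at which a gradient is measured. The weights may drift, jump or stall, and no realization need ever recur. We ask for which weight sequences linear convergence is possible, and what the best rate is for the others. This question differs from performative prediction, where the environment responds to the current query and exponential lower bounds are known [12].

All our results assume exact Lipschitz gradients and a Polyak–Łojasiewicz (PL) inequality for the global scalarizations. Constants may depend on the network and the condition number, but not on the dimension. The contributions are the following.

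(a) We define a cover cost $\Phi_N$ that gives the optimal error exponent, up to constant factors, for **every** weight sequence. The upper bound uses observed weights and a given target scalarization. The lower bound holds for strongly convex quadratics in high dimension, even against randomized centralized algorithms that know all weights in advance.

(b) For arbitrary observed weights, we show that $\Theta(\log^{n+1}(1/\varepsilon))$ rounds are necessary and sufficient to minimize some realization to accuracy $\varepsilon$. For a common weight and a Pareto solution, the answer is $\Theta(\log^2(1/\varepsilon))$. Thus linear convergence can fail, but in both settings the optimal error still decays faster than every power of $N$.

(c) We show that a common weight need not be observed. A randomized algorithm still needs only $O(\log^2(1/\varepsilon))$ rounds. If the unobserved weight changes at bounded intervals, a deterministic algorithm converges linearly, however large the fluctuations are.

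Several tools are borrowed. Chains of quadratic terms go back to [13], chains whose links are divided among agents appear in [14], and hidden Haar matrices are used in [15]. Our first algorithm combines a gradient correction of the type in [16] with a test on stale information in the spirit of [17]. Geometrically decreasing step lengths are classical [18].

Section 2 collects preliminaries. Section 3 gives the model and the first algorithm. Section 4 contains the criterion and the main results, Section 5 gives examples, and Section 6 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean, logarithms are natural unless marked, and $\log(1/0)=\infty$. We write $\mathcal C=[0,1]^n$ for the cube of weights and $\mathcal P=\{z\mathbf 1_n:z\in[0,1]\}$ for its diagonal.

## 2. Preliminaries

### 2.1. Graph theory

**Assumption 1.** *The communication graph is undirected and connected.*

Fix a rooted spanning tree of depth $h$ and put $D=2h+2$. In $2h$ exchanges between neighbors, the root can collect a sum of local vectors and broadcast a reply.

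### 2.2. Smooth functions and random rotations

A differentiable function $f$ with minimum value $f^*$ satisfies the *PL inequality with constant $\kappa$* if

$$f(s)-f^*\le\tfrac\kappa2\|\nabla f(s)\|^2\quad\text{for all }s.\tag{2.1}$$

This holds if $f$ is $(1/\kappa)$-strongly convex, but it does not require convexity.

**Lemma 1.** [6] *If $\nabla f$ is 1-Lipschitz and (2.1) holds, then $\|\nabla f\|^2\le2(f-f^*)$, and the step $s\mapsto s-\nabla f(s)$ multiplies $f-f^*$ by at most $1-1/\kappa$.*

The next fact is standard; compare [15].

**Lemma 2.** *Let $U_1,U_2,\dots$ be independent Haar orthogonal matrices, and suppose that products $U_jx$ and $U_j^\top x$ are requested adaptively. Let $V_j$ be the span of the vectors whose images under $U_j$ have been revealed. Given the transcript, the matrices are independent, and $U_j$ is a uniformly random isometry from $V_j^\perp$ onto $(U_jV_j)^\perp$.*

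*Proof.* Each request is determined by the preceding transcript, and its answer imposes one equation $U_jx=x'$ on one matrix. By invariance, a uniformly random isometry conditioned on such an equation is uniform between the orthogonal complements. The claim follows by induction. ∎

### 2.3. Interval optimization problems

A point $s$ is a *Pareto solution* for $G=[L,R]$ if no point lowers one endpoint without raising the other. For convex endpoints, every Pareto solution minimizes $zL+(1-z)R$ for some $z\in[0,1]$ [2]. For strictly convex endpoints the converse also holds. In all cases, if $s$ minimizes such a scalarization to within $\varepsilon$, then no point lowers both endpoints by more than $\varepsilon$.

## 3. Optimization model and algorithm

### 3.1. Optimization model

Agent $i$ has endpoints $L_i\le R_i$. Put $W_i=L_i-R_i$ and

$$f_i(s,z)=R_i(s)+zW_i(s),\qquad F(s,\zeta)=\frac1n\sum_{i=1}^nf_i(s,\zeta_i),\qquad F^*(\zeta)=\min_sF(s,\zeta).$$

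**Assumption 2.**

(a) *The gradients of $L_i$ and $R_i$ are 1-Lipschitz and have norm at most 1 at the origin.*

(b) *For every $\zeta\in\mathcal C$, the function $F(\cdot,\zeta)$ satisfies (2.1) with a known constant $\kappa>1$.*

The unit constants in (a) are a normalization. For a nonempty compact set $Z\subset\mathcal C$ of acceptable *targets*, the error of a point is

$$\Delta_Z(s)=\inf_{\zeta\in Z}\,[F(s,\zeta)-F^*(\zeta)].$$

The choice $Z=\mathcal P$ asks for an approximate Pareto solution of the DIOP. The choice $Z=\mathcal C$ asks for a minimizer of some realization, in the spirit of [3]. A singleton prescribes the scalarization.

The environment supplies weights $z^1,z^2,\ldots\in\mathcal C$. In round $t$ the agents simultaneously choose points $s_i$, and agent $i$ receives the exact gradient $\nabla f_i(s_i,z_i^t)$. The weights are *observed* if agent $i$ learns $z_i^t$ before choosing its point. Agents may communicate between rounds.

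A *run* is a set of consecutive rounds during which the weight of some agent is constant.

**Definition 1.** *Fix a target $\zeta$. A single round has cost 1. A run during which agent $i$ has weight $a$ has cost*

$$1+\log\frac1{|\zeta_i-a|}.$$

*The cover cost $\Phi_N(\zeta)$ is the least total cost of single rounds and runs that cover $\{1,\dots,N\}$. We put $\Phi_0=0$ and $\Phi_N(Z)=\max_{\zeta\in Z}\Phi_N(\zeta)$.*

The maximum exists because $\Phi_N$ is continuous, and $1\le\Phi_N\le N$ for $N\ge1$. Informally, while one agent is stuck at a wrong weight, the network gains only a bounded number of digits, however long it waits.

### 3.2. Algorithm

Suppose that the weights are observed, and fix a target $\zeta$. Epoch $k\ge0$ consists of rounds $kD+1,\dots,(k+1)D$. It has a common iterate $s^k$, with $s^0=0$.

Round $t\ge2$ is a *repeat* for agent $i$ if $z_i^t\ne z_i^{t-1}$ and round $t-1$ was not a repeat. In a repeat, the agent queries the same point as in round $t-1$, and the two answers determine $\nabla W_i$ at that point. In every other round it queries the current iterate. In either case, the query in round $kD+2$ is $s^k$.

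After round $kD+2$, agent $i$ sets $a_i=z_i^{kD+2}$. If its latest repeat was at the point $y_i$, it sets $w_i=\nabla W_i(y_i)$ and $d_i=\|s^k-y_i\|$. If it has had no repeat, it sets $w_i=0$ and $d_i=1+\|s^k\|$. It then reports

$$g_i=\nabla f_i(s^k,a_i)+(\zeta_i-a_i)w_i,\qquad e_i=2|\zeta_i-a_i|\,d_i.\tag{3.1a}$$

During the rest of the epoch, the root computes the averages $g$ and $e$ of these reports and broadcasts

$$s^{k+1}=\begin{cases}s^k-g/2,&e\le\|g\|/2,\\ s^k,&\text{otherwise.}\end{cases}\tag{3.1b}$$

The algorithm uses one neighbor exchange per round and no future weights. The following bound is proved in the Appendix.

**Theorem 1.** *Under Assumptions 1 and 2, for every observed weight sequence, every target $\zeta$ and every $N$, algorithm (3.1) satisfies*

$$F(s^{\lfloor N/D\rfloor},\zeta)-F^*(\zeta)\le4\kappa\exp\big(-\Phi_N(\zeta)/B\big),\qquad B=9\kappa\big(2D+\log(13000\kappa^3)\big).$$

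## 4. Main results

### 4.1. The optimal rate for each weight sequence

**Criterion.** The weight sequence and the target set satisfy

$$\liminf_{N\to\infty}\Phi_N(Z)/N>0.\tag{4.1}$$

The criterion in [5] is of a different kind: it is a growth inequality for the primal-dual operator. Its left side vanishes when the primal variable is optimal and the dual variable is not, so it cannot hold as stated for $n\ge2$. We use Assumption 2(b) as the condition on the objective, and we show that (4.1) is exactly the condition needed on the weights.

**Theorem 2.** *For $n\ge1$ and $\kappa>1$ there is a constant $C=C(n,\kappa)$ with the following property. Fix a weight sequence, a target set $Z$ and $N\ge1$. Consider any randomized algorithm that knows these data, communicates freely, and outputs $\hat s$ after $N$ rounds. In a sufficiently large dimension there is a DIOP satisfying Assumption 2, with quadratic endpoints whose Hessians lie between $I/\kappa$ and $I$, such that*

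$$\Pr\big\{\Delta_Z(\hat s)\ge\exp(-C\Phi_N(Z))\big\}\ge1/2.$$

*Proof.* Write $\Phi=\Phi_N(Z)$ and $\gamma=(1-1/\kappa)/6$.

*Step 1: covers as words.* A word $(\sigma_1,\dots,\sigma_m)$ over $\{0,\dots,n\}$ defines rounds $t_0=1,t_1,\dots,t_m$ as follows. If $\sigma_j=0$, then $t_j=t_{j-1}+1$. Otherwise $t_j$ is the first round after $t_{j-1}$ in which agent $\sigma_j$ changes weight, or $N+1$ if there is none up to $N$. Let $\Sigma$ be the set of words with $m\le\Phi$ and $t_{m-1}<t_m=N+1$. Then $|\Sigma|\le(n+2)^\Phi$.

Each word has links $j=0,\dots,m$, and link $j$ has an owner $o_j$ and an affine coefficient $\alpha_j$. If $j=0$ or $\sigma_j=0$, put $o_j=1$ and $\alpha_j\equiv1$. Otherwise put $o_j=\sigma_j$ and $\alpha_j(z)=z-z_{o_j}^{t_{j-1}}$. Thus $|\alpha_j|\le1$ on $[0,1]$, and for $j\ge1$,

$$\alpha_j(z_{o_j}^t)=0\qquad\text{whenever }t_{j-1}<t<t_j.\tag{4.2}$$

Given $\zeta\in Z$, take a cheapest cover. Successively choose a member containing $t_{j-1}$. Let $\sigma_j=0$ if it is a single round, and let $\sigma_j$ be its agent if it is a run. This member ends before $t_j$, so no member is chosen twice. We obtain a word in $\Sigma$ with

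$$m+\sum_{j=0}^m\log\frac1{|\alpha_j(\zeta_{o_j})|}\le\Phi.\tag{4.3}$$

*Step 2: the instance.* Give each word its own blocks of variables $y_0,\dots,y_{m+1}\in\mathbb R^q$ and its own independent Haar matrices $U_0,\dots,U_m$. Let $s$ collect all blocks of all words. Fix a unit vector $u_0\in\mathbb R^q$. Let $b$ equal $|\Sigma|^{-1/2}u_0$ in each block $y_0$ and vanish elsewhere. Define

$$f_i(s,z)=\Big(\frac12-\gamma-\gamma z\Big)\|s\|^2-\gamma\sum_{\sigma\in\Sigma}\ \sum_{j:\,o_j=i}\alpha_j(z)\langle y_{j+1},U_jy_j\rangle-\langle b,s\rangle.$$

This function is affine in $z$. The sum of $|\langle y_{j+1},U_jy_j\rangle|$ over all links is at most $\|s\|^2$. Hence $L_i=f_i(\cdot,1)\le f_i(\cdot,0)=R_i$, and the Hessians lie between $(1-6\gamma)I=I/\kappa$ and $I$. Since $\|b\|=1$, Assumption 2 holds.

Within a word, put $u_{j+1}=U_ju_j$. The minimizer of $F(\cdot,\zeta)$ has blocks $y_j=\xi_ju_j$, where $J\xi=(|\Sigma|^{-1/2},0,\dots,0)^\top$. Here $J$ is symmetric tridiagonal, with off-diagonal entries $-\gamma\alpha_j(\zeta_{o_j})/n$ and eigenvalues in $[1/\kappa,1]$. For the word satisfying (4.3), Cramer's rule and $\det J\le1$ give

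$$|\xi_{m+1}|\ge|\Sigma|^{-1/2}\prod_{j=0}^m\frac{\gamma|\alpha_j(\zeta_{o_j})|}{n}\ge(n+2)^{-\Phi/2}(\gamma/n)^{2\Phi}e^{-\Phi}.\tag{4.4}$$

*Step 3: the last direction stays hidden.* Fix the coins of the algorithm, and give it the following information. In each round with $\alpha_j(z_{o_j}^t)\ne0$, reveal $U_jy_j$ and $U_j^\top y_{j+1}$ at the owner's query. These products determine all gradients. In round $t_j\le N$, also reveal $U_ju_j$. Lemma 2 applies, because $u_j$ is known before round $t_j$.

Fix a word. For $j\le m$, let $V_j$ be the subspace on which $U_j$ is known before round $t_j$. Let $V_{m+1}$ be the span of the block $y_{m+1}$ of the output, and let $P_j$ be the orthogonal projector onto $V_j$. Then $V_0=\{0\}$ and $\dim V_j\le2N$.

Condition on the transcript before round $t_j$, and write

$$u_{j+1}=U_jP_ju_j+\omega,\qquad\omega=U_j(I-P_j)u_j.$$

By Lemma 2, $\omega$ is uniform on a sphere of radius at most 1 in a subspace of dimension at least $q-2N$.

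The vector $\omega$ is also independent of $V_{j+1}$. Indeed, if $j<m$, the queries of round $t_j$ are already determined, and by (4.2) nothing about $U_{j+1}$ is revealed strictly between $t_j$ and $t_{j+1}$. So $V_{j+1}$ depends only on $U_{j+1}$. If $j=m$, the transcript determines $V_{m+1}$. Therefore

$$\mathbb E\|P_{j+1}u_{j+1}\|\le\mathbb E\|P_ju_j\|+\sqrt{2N/(q-2N)}.$$

Sum over $j$ and take $q$ large. By Markov's inequality and a union bound, with probability at least $1/2$ every word satisfies $\|P_{m+1}u_{m+1}\|\le1/2$.

On this event, for every $\zeta\in Z$, the squared distance from $\hat s$ to the minimizer of $F(\cdot,\zeta)$ is at least $\frac34\xi_{m+1}^2$, with $\xi_{m+1}$ as in (4.4). Strong convexity gives

$$\Delta_Z(\hat s)\ge\frac3{8\kappa}(n+2)^{-\Phi}(\gamma/n)^{4\Phi}e^{-2\Phi}\ge e^{-C\Phi},$$

where we used $\Phi\ge1$. By averaging, some fixed choice of the matrices gives this bound with probability at least $1/2$ over the coins. ∎

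For a given weight sequence, let $E_N(Z)$ be the infimum of the errors that an algorithm knowing the sequence can guarantee in $N$ rounds, with probability $2/3$, on all instances of all dimensions. Applying Theorem 1 to a maximizing target and comparing with Theorem 2 gives the following.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$\exp(-C\Phi_N(Z))\le E_N(Z)\le4\kappa\exp(-\Phi_N(Z)/B).$$

*Hence $E_N(Z)$ decays geometrically if and only if (4.1) holds.*

Knowledge of future weights is used only to select the target, so none is needed when $Z$ is a singleton.

### 4.2. The worst weight sequence

The next lemma selects a target without knowing the future. Its proof is in the Appendix.

**Lemma 3.** *Let $\mathcal M$ be a deterministic method that makes at most $T$ gradient calls. For arbitrary observed weights, the agents can compute within $(3T)^{n+1}$ rounds the output of $\mathcal M$ on $F(\cdot,\zeta)$, where $\zeta$ is one of the weight vectors that occurred. If all $z^t\in\mathcal P$, then $3T^2$ rounds suffice.*

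**Theorem 3.** *Fix $n$ and $\kappa$, let Assumptions 1 and 2 hold, and suppose that the weights are observed. Over all dimensions and weight sequences, the number of rounds needed to reach $\Delta_Z\le\varepsilon$ with probability $2/3$ is, as $\varepsilon\to0$,*

(a) *$\Theta(\log^{n+1}(1/\varepsilon))$ for arbitrary weights and $Z=\mathcal C$;*

(b) *$\Theta(\log^2(1/\varepsilon))$ for weights $z^t\in\mathcal P$ and $Z=\mathcal P$.*

*The upper bounds are deterministic and use no future weights.*

*Proof.* For the upper bounds, apply Lemma 3 to gradient descent from the origin. By Lemma 1, $T=\lceil\kappa\log(\kappa/\varepsilon)\rceil$ steps suffice.

For the lower bound in (a), put $M=\lceil N^{1/(n+1)}\rceil$. Write $t-1=\sum_{i=0}^nc_iM^i$ in base $M$, and set $z_i^t=c_i/M$. Given $\zeta$, choose $k_i\in\{0,\dots,M-1\}$ so that $k_i/M$ is nearest to $\zeta_i$. Then $|\zeta_i-c/M|\ge|c-k_i|/(2M)$ for every digit $c$.

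Cover the rounds with $c_n\ne k_n$ by $M-1$ runs of agent $n$. Among the remaining rounds, cover those with $c_{n-1}\ne k_{n-1}$ by $M-1$ runs of agent $n-1$, and continue down to agent 1. At most $M$ single rounds remain. The runs of each agent cost at most

$$M(1+\log2)+2\sum_{j=1}^M\log(M/j)\le4M.$$

Thus $\Phi_N(\mathcal C)\le(4n+1)M$, and Theorem 2 forces $\log(1/\varepsilon)\le C(4n+1)M$.

For (b), take $M=\lceil\sqrt N\rceil$ and give every agent the weight $c_1/M$. The same argument gives $\Phi_N(\mathcal P)\le5M$. ∎

### 4.3. An unobserved common weight

Now let all agents have the same weight $z^t\in[0,1]$, which is never revealed. Write $f_z=F(\cdot,z\mathbf 1_n)$, $W=f_1-f_0$ and $\Delta=\Delta_{\mathcal P}$. When all agents query $s$, their average answer is some point $v$ of the segment

$$S(s)=\{\nabla f_z(s):z\in[0,1]\}.$$

Two different answers at $s$ give the direction of this segment, but they need not identify the gradient of any prescribed scalarization. The direction turns out to be enough.

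Let $\Pi$ be the orthogonal projector onto the span of $\nabla W(s)$. For $\delta>0$ define

$$u=\begin{cases}v-\Pi v,&\|v-\Pi v\|\ge\delta,\\ \Pi v,&\text{otherwise,}\end{cases}\qquad s^+=s-\delta\frac u{\|u\|},\tag{4.5}$$

with $s^+=s$ if $u=0$.

**Lemma 4.** *Under Assumption 2, start at $s^0=0$ and apply (4.5) with $\delta_k^2=\frac1{10}(1-\frac1{10\kappa})^k$ and arbitrary $v\in S(s^k)$. Then*

$$\Delta(s^k)\le\frac\kappa2\Big(1-\frac1{10\kappa}\Big)^k.$$

*Proof.* The function $r(s)=\operatorname{dist}(0,S(s))$ is 1-Lipschitz, and $\Delta\le\kappa r^2/2$ by (2.1). If $r(s)<2\delta$, it follows that $\Delta(s^+)\le9\kappa\delta^2/2$.

Suppose that $r(s)\ge2\delta$. Every $g\in S(s)$ satisfies $g-\Pi g=v-\Pi v$. In the first case of (4.5), this gives $\langle g,u\rangle\ge\delta\|u\|$. In the second case, $\|\Pi g\|\ge\delta$ on the whole segment. All vectors $\Pi g$ then point in the same direction as $\Pi v$, and again $\langle g,u\rangle\ge\delta\|u\|$. By smoothness, every $f_z$ decreases by at least $\delta^2/2$.

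Consequently,

$$\Delta(s^+)\le\max\{\Delta(s)-\delta^2/2,\ 9\kappa\delta^2/2\}.$$

Since $\Delta(0)\le\kappa/2$, induction gives $\Delta(s^k)\le5\kappa\delta_k^2$. ∎

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let the agents share an unobserved weight.*

(a) *Suppose that the weight is never constant for $\nu$ consecutive rounds, where $\nu\ge2$ is known. Then a deterministic algorithm achieves $\Delta\le\frac\kappa2(1-\frac1{10\kappa})^{\lfloor N/\nu\rfloor}$ after $N$ rounds.*

(b) *Suppose only that the weight in each round is independent of the algorithm's coin for that round, given the past. For $\varepsilon,\eta\in(0,1/2)$, put $T=\lceil10\kappa\log(\kappa/\varepsilon)\rceil$ and $m=\lceil\log_2(T/\eta)\rceil$. A randomized algorithm achieves $\Delta\le\varepsilon$ with probability at least $1-\eta$, in an expected number of rounds*

$$O\big(T\,(T+m^2+m\kappa\log\kappa)\big).$$

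*For fixed $\kappa$ and $\eta\le1/10$, this is $O(\log^2(1/\varepsilon))$, which is optimal among dimension-independent bounds.*

*Proof.* (a) Query each iterate for $\nu$ rounds. The differences of the answers span the same space as $\nabla W(s^k)$, so Lemma 4 applies.

(b) We first describe an auxiliary routine. Put

$$\rho=(\varepsilon/\kappa)^{1/(2m)},\qquad\ell=\big\lceil\kappa\log\kappa+(\kappa/m)\log(\kappa/\varepsilon)\big\rceil.$$

Start with $y=0$ and $j=0$. An *attempt* takes $\ell$ gradient steps of step size 1 from $y$ and then queries the final point $m$ times. If all $m$ answers have norm at most $\rho^{j+1}$, the attempt is accepted: the final point replaces $y$, and $j$ increases by one. The routine succeeds if $j$ reaches $m$ within $2m$ attempts. Success implies $\Delta(y)\le\varepsilon$ by (2.1), whatever the weights were.

The routine cannot fail if fewer than $m$ of its answers have a weight different from some fixed $z^\circ$. Indeed, every accepted test then contains an answer with weight $z^\circ$, so $\|\nabla f_{z^\circ}(y)\|\le\rho^j$ throughout. By Lemma 1, an attempt that sees only $z^\circ$ ends with squared gradient norm at most $\kappa e^{-\ell/\kappa}\rho^{2j}\le\rho^{2j+2}$, and it is accepted. Hence fewer than $m$ attempts are rejected.

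The main algorithm makes $T$ steps of Lemma 4. At $s^k$ it makes one query, with answer $v$, and starts a fresh routine. In each later round it tosses a fair coin.

- On heads it queries $s^k$. If the answer differs from $v$, the difference determines $\Pi$. The algorithm then abandons the routine and takes the step.
- On tails it makes the next query of the routine. If the routine succeeds, the algorithm outputs $y$. If the routine fails, the algorithm takes the step with $\Pi=0$.

If no routine succeeds, the output is $s^T$.

The projector can be wrong only if $\nabla W(s^k)\ne0$ and the routine fails. Let $z^\circ$ be the weight that produced $v$, and call a round *exceptional* if its weight differs from $z^\circ$. When $\nabla W(s^k)\ne0$, heads in an exceptional round reveals the correct projector. A wrong projector therefore requires tails in each of the first $m$ exceptional rounds, which has probability at most $2^{-m}$.

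With probability at least $1-T2^{-m}\ge1-\eta$, every projector used is correct. The output then satisfies $\Delta\le\varepsilon$, either because a routine succeeded or by Lemma 4. Each step takes at most $1+4m(\ell+m)$ rounds in expectation, which gives the stated count.

For optimality, stop any such algorithm after five times its bound on the expected number of rounds. It still succeeds with probability at least $2/3$, so the lower bound of Theorem 3(b) applies. ∎

## 5. Examples

**Example 1 (weight consensus).** Suppose that $|z_i^t-\zeta_i|\le K\theta^t$ with $0<\theta<1$, as in [5]. A run ending in round $t$ costs at least $\max\{1,\,t\log(1/\theta)-\log K\}$. This is at least a fixed multiple of its length, so (4.1) holds for $Z=\{\zeta\}$.

**Example 2 (persistent disagreement).** If no run is longer than $\nu$, then $\Phi_N(\zeta)\ge N/\nu$ for every $\zeta$. Algorithm (3.1) minimizes any prescribed scalarization at a linear rate, although the weights need not converge or agree.

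**Example 3 (summable errors do not suffice).** Let $z_i^t=\lceil\sqrt t\,\rceil^{-4}$ for all $i$. These weights agree and are summable. Up to round $N$ they take $O(\sqrt N)$ values, each for $O(\sqrt N)$ rounds, and distinct values differ by at least $\lceil\sqrt N\rceil^{-8}$. Cover the run whose weight is nearest to the target by single rounds, and every other run at cost $O(\log N)$. Then $\Phi_N(\mathcal P)=O(\sqrt N\log N)$, so no algorithm has a dimension-independent linear rate.

**Example 4 (frozen disagreement).** If $z_1^t=0$ and $z_2^t=1$ for all $t$, then $\Phi_N(\mathcal P)\le1+\log2$. The worst-case Pareto error does not tend to zero. This is why Theorem 3(a) uses the target set $\mathcal C$.

## 6. Conclusions

Under smoothness and a global PL inequality, the cover cost of the weight sequence determines the optimal dimension-independent convergence exponent of a DIOP, up to constant factors. Linear convergence is obstructed by long stalls at wrong weights, while persistent fluctuation does no harm. With a common weight, the worst-case cost of an approximate Pareto solution is $\Theta(\log^2(1/\varepsilon))$ rounds, whether or not the weight is observed.

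The upper bounds use exact gradients, since they extract information from arbitrarily small changes of weight. The dependence on $\kappa$ and on the network has not been optimized. We also leave open whether Theorem 3(a) remains true when the agents have different unobserved weights.

## Appendix

### Proof of Theorem 1

Put $H_k=F(s^k,\zeta)-F^*(\zeta)$, so that $H_0\le\kappa/2$. The map $\nabla W_i$ is 2-Lipschitz and $\|\nabla W_i(0)\|\le2$. Hence $\|g-\nabla F(s^k,\zeta)\|\le e$.

If the step in (3.1b) is taken, then $\langle\nabla F,g\rangle\ge\|g\|^2/2$ and $\|\nabla F\|\le3\|g\|/2$. Smoothness and (2.1) give

$$H_k-H_{k+1}\ge\|g\|^2/8\ge H_k/(9\kappa).\tag{A1}$$

In particular, the step has length at most $\sqrt{2H_k}$. Summing a geometric series over the steps taken yields

$$\|s^k-s^\tau\|\le18\kappa\sqrt{2H_\tau}\qquad(\tau\le k).\tag{A2}$$

We may assume that the values $H_k$ under consideration are positive. Put $A=13000\kappa^3$ and $\lambda_k=\log(\kappa/(2H_k))\ge0$. We prove by induction that

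$$\Phi_{kD}(\zeta)\le B(\lambda_k+1).\tag{A3}$$

This is clear for $k=0$. If a step is taken in epoch $k$, the left side grows by at most $D$. By (A1), the right side grows by at least $B/(9\kappa)\ge D$.

Suppose that no step is taken, so that $\lambda_{k+1}=\lambda_k$. Choose $i$ with the largest $e_i$, and put $\beta=|\zeta_i-a_i|$. Then $e_i>0$ and $\|\nabla F(s^k,\zeta)\|\le3e_i$, so

$$H_k\le18\kappa\beta^2d_i^2.\tag{A4}$$

*Case 1: agent $i$ has had no repeat.* Its weight equals $a_i$ in rounds $1,\dots,kD+2$. By (A2), $d_i\le19\kappa^{3/2}$, so (A4) gives $\log(1/\beta)\le(\lambda_k+\log A)/2$. One run and $D-2$ single rounds cover all rounds up to $(k+1)D$. Therefore

$$\Phi_{(k+1)D}(\zeta)\le D+\log(1/\beta)\le B(\lambda_k+1).$$

*Case 2: its latest repeat up to round $kD+2$ was round $t$.* Let round $t-1$ lie in epoch $\tau$, so that $y_i=s^\tau$ and $t\le(\tau+1)D+1$. Since $d_i>0$, we have $\tau<k$, and a step was taken between $s^\tau$ and $s^k$. By (A1), (A2) and (A4),

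$$\lambda_k-\lambda_\tau\ge\frac1{9\kappa},\qquad\log\frac1\beta\le\frac{\lambda_k-\lambda_\tau+\log A}2.$$

None of the rounds $t+1,\dots,kD+2$ is a repeat, so they form a run with weight $a_i$. Add this run and at most $2D-1$ single rounds to a cheapest cover of the first $\tau D$ rounds. This gives

$$\Phi_{(k+1)D}(\zeta)\le\Phi_{\tau D}(\zeta)+2D+\log(1/\beta)\le\Phi_{\tau D}(\zeta)+B(\lambda_k-\lambda_\tau),$$

and (A3) follows from the induction hypothesis at $\tau$.

Finally, for $k=\lfloor N/D\rfloor$ we have $\Phi_N(\zeta)\le\Phi_{kD}(\zeta)+D\le B(\lambda_k+2)$. Thus $H_k\le\frac\kappa2\exp(2-\Phi_N(\zeta)/B)$, which proves the theorem. ∎

### Proof of Lemma 3

We define a recursive procedure that acts on a stream of rounds. It takes as its target $\zeta$ the weight vector of its first round, and it simulates $\mathcal M$.

When $\mathcal M$ requests a gradient at $s$, all agents query $s$ in the next round. An agent whose weight equals $\zeta_i$ has its contribution. Every other agent *waits* until its weight changes and then queries $s$ again. Its two answers determine $\nabla f_i(s,\zeta_i)$, because $f_i$ is affine in the weight.

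While some agent waits, the rounds in which no waiting agent makes its second query form the stream of a fresh copy of the procedure. If that copy terminates, its result is returned. Once no agent waits, the copy is discarded and $\mathcal M$ continues. An agent needs only past information and its own current weight to choose its query, since rounds used for a second query can be removed from the copy's stream afterwards.

Put $N_0=T$ and $N_m=T(1+m+N_{m-1})$. We claim that if at most $m$ agents change weight during the first $N_m$ rounds of a stream, then the procedure terminates within those rounds.

For $m=0$ nobody waits. For $m\ge1$, every waiting agent is one of the agents that change weight, so each gradient request uses at most $m$ rounds for second queries. Suppose that some agent is still waiting $1+m+N_{m-1}$ rounds after the request began. Then the copy has received at least $N_{m-1}$ rounds. That agent's weight is constant on the copy's stream, so at most $m-1$ agents change weight there. By induction, the copy has terminated. Summing over the at most $T$ requests proves the claim.

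The recursion gives $N_n\le(3T)^{n+1}$. With a common weight, all agents wait and repeat their queries together, so they count as one agent, and $N_1=T(T+2)\le3T^2$ rounds suffice. ∎
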